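# TWO HALFSPACES ARE HARD TO LEARN WITH POLYNOMIAL DECISIONS OF ANY FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ white and black points in $\mathbb R^n$ can be told apart by two linear inequalities. We show that, unless NP=ZPP, no polynomial-time algorithm always finds a decision tree for them with at most $N^{1-\epsilon}$ nodes, or with depth at most $(1-\epsilon)\log_2N$. This holds even if the tree may test polynomial inequalities of any fixed degree, and both bounds are nearly attained by memorizing the points. We also show that, unless NP=RP, an intersection of two halfspaces cannot be weakly learned by an arbitrary function of polynomially many polynomial inequalities of fixed degree. Such a result was known for a constant number of linear inequalities. The proof constructs a random pair of oppositely colored points on which any given polynomial almost always has the same dominant terms.

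**Key words.** linear decision tree, algebraic decision tree, intersection of halfspaces, polynomial threshold function, hardness of approximation

**AMS subject classifications.** 68Q17, 68Q32, 62H30

## 1. Introduction.

A *classifier* for a set $W$ of white points and a set $B$ of black points in $\mathbb R^n$ is a decision tree in which no leaf receives points of both colors. Grigni, Mirelli, and Papadimitriou [10] proved that the optimum size and depth of a classifier with linear decisions are hard to approximate. They also discussed the usual practical remedy, which is to add *extra variables*, such as all monomials of low degree, and to make linear decisions about those. We ask whether this remedy can succeed in the first case beyond linear programming, when two linear decisions suffice. We charge nothing for the extra variables, and we accept any classifier that is appreciably smaller than the data.

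Finding the two linear decisions themselves is NP-hard [5, 16]. So is finding an intersection of any constant number of halfspaces that fits the points [1]. Khot and Saket [13] proved that it is hard even to beat random guessing by a constant with an arbitrary function of a constant number of halfspaces. To our knowledge theirs is the strongest NP-hardness result for this problem. Hardness against polynomial inequalities of constant degree is known when the labels are noisy [4]. A *single* polynomial inequality of low degree cannot always express an intersection of two halfspaces [17, 22], and neither can a single linear inequality in polynomially many fixed extra variables [6]. Such arguments say nothing once two inequalities are allowed. Cryptographic lower bounds apply to all classifiers, but require a growing number of halfspaces [8, 14, 23]. On the positive side, two halfspaces can be learned in time $2^{\tilde O(\sqrt n)}$ [2].

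We show that polynomially many decisions of any fixed degree do not help. A classifier has *degree* $\Delta$ if its nodes test inequalities $P(x)>0$, where $P$ is a polynomial of degree at most $\Delta$.

**THEOREM 1.1.** *Fix $\Delta\ge1$ and $0<\epsilon<1$. Consider sets of $N$ colored points that have a linear classifier with two internal nodes. Unless NP=ZPP, no polynomial-time algorithm finds, for every such set, a classifier of degree $\Delta$ with at most $N^{1-\epsilon}$ internal nodes. The same holds for depth at most $(1-\epsilon)\log_2N$.*

Any $N$ distinct points have a linear classifier with $N-1$ internal nodes and depth $\lceil\log_2N\rceil$: project them on a generic line and use binary search. Thus both bounds are optimal up to $\epsilon$.

The tree structure plays no role. Define a *$(\Delta,s)$-hypothesis* to be a rule that evaluates $s$ polynomials of degree at most $\Delta$, rounds each value to $s$ bits, and applies an arbitrary function to the results.

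**THEOREM 1.2.** *Fix $\Delta$ and $C$. Unless NP=RP, no randomized polynomial-time algorithm learns intersections of two halfspaces in $\mathbb R^n$ to accuracy $\frac12+n^{-C}$ using $(\Delta,n^C)$-hypotheses.*

**THEOREM 1.3.** *There is a constant $c>0$ such that, unless NP has randomized quasi-polynomial-time algorithms, the conclusion of Theorem 1.2 holds for $\Delta=C=(\log n)^c$, even for learners that run in quasi-polynomial time.*

These hypotheses include forests of algebraic decision trees, and nearest-neighbor rules with polynomially many prototypes. They also include networks of any depth whose first layer has polynomial width and stores its linear forms in $n^C$-bit words. The theorems are not representation-independent: our points have coordinates longer than $n^C$ bits, as they must, and deep networks with exact arithmetic are not covered.

There is a simple obstacle to going beyond degree one. If every black point violates exactly one of two inequalities $T_1>0$ and $T_2>0$, then $T_1T_2>0$ classifies the points, and linear programming finds a quadratic classifier. Placing points close to the two facets is therefore of no use. Instead we use very different magnitudes, in the spirit of Minsky and Papert [17]. For large $\lambda$, consider the three black values
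$$(T_1,T_2)=(\lambda^3,-1),\quad(-1,\lambda^3),\quad(-\lambda^2,-\lambda^2).$$
Each of $T_1$, $T_2$, and $T_1T_2$ is positive where its magnitude is largest. An observer who sees only sums over all three values will hardly notice if we erase the minus signs and make them white. Our points are superpositions of many such values. A satisfying assignment of a formula isolates one of them and reads its color. If the formula is unsatisfiable, every polynomial is forced to see many of them at once.

In Section 2 we reduce the three theorems to a statement about one decision. Section 3 constructs the partitions that index the superposition, and Section 4 constructs the points.

## 2. Definitions and proofs.

*Rounding to $s$ bits* means reporting which of at most $2^s$ intervals contains a number. The intervals partition $\mathbb R$, and a hypothesis may choose them separately for each polynomial.

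A *learner* receives independent colored examples from an unknown distribution on integer points. Its running time is measured in terms of $n$ and the bit length of the examples. Whenever the white examples are those in an intersection of two halfspaces, it must output, with probability at least $2/3$, a hypothesis of the required accuracy. The hypothesis must be evaluable within the same time bound.

Signs take values in $\{-,0,+\}$. A polynomial *splits* a pair $(x^+,x^-)$ if it has different signs at the two points. Throughout, input formulas are assumed to be sufficiently long. The constants in $O(\cdot)$ are absolute.

**THEOREM 2.1.** *There are a constant $\alpha>0$ and a randomized algorithm as follows. Its input is a Boolean formula $\varphi$ of length $\ell$ and an integer $2\le\Delta\le(\log\ell)^\alpha$. These determine a dimension $n$ with $\ell\le n\le\ell^{\Delta^{O(1)}}$. In time $n^{O(\Delta)}$ the algorithm outputs a pair $x^+,x^-\in\mathbb Z^n$, such that:*

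(a) *If $\varphi$ is satisfiable, there are linear forms $T_1,T_2$ such that, for every possible output, both are positive at $x^+$ and at least one is negative at $x^-$.*

(b) *If $\varphi$ is unsatisfiable, then for every real polynomial $P$ of degree at most $\Delta$ and every set $Z$ of at most $2^{n^\Delta}$ reals,*
$$\Pr[\,P-\tau\text{ splits }(x^+,x^-)\text{ for some }\tau\in Z\,]\le n^{-\Delta}.$$

We color $x^+$ white and $x^-$ black.

*Proof of Theorem 1.1.* Apply Theorem 2.1 with a constant integer $\Delta'\ge(2\Delta+2)/\epsilon$ in place of $\Delta$, and draw $N_0=n^{\Delta'}$ independent pairs. This gives $N\le2N_0$ points. If $\varphi$ is satisfiable, two linear decisions classify them.

Suppose that $\varphi$ is unsatisfiable. We use the double sample argument of [24]. The polynomials of degree at most $\Delta$ form a space of dimension $\nu\le(n+1)^\Delta$. They therefore have at most $(8eN_0)^\nu$ sign patterns on any $4N_0$ points (see [12, Lemma 2.1]). Put $k=\lceil\nu\log_2(8eN_0)\rceil+3\le n^{\Delta+1}$, and let $p$ be the probability that some such polynomial splits at least $k$ of our pairs.

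Draw a second sample of $N_0$ pairs. By (b), a given polynomial splits none of them with probability at least $(1-1/N_0)^{N_0}\ge1/4$. So with probability at least $p/4$, some polynomial splits at least $k$ pairs of the first sample and none of the second.

Now exchange the $i$th pairs of the two samples with probability $1/2$, independently for each $i$. This preserves the distribution, and a given sign pattern has the property above with probability at most $2^{-k}$. Hence $p/4\le(8eN_0)^\nu2^{-k}$, and $p\le1/2$.

Every pair must be split at some node of a classifier. Thus, with probability at least $1/2$, every classifier of degree $\Delta$ has at least $N_0/k\ge N_0^{1-\epsilon/2}>N^{1-\epsilon}$ internal nodes.

Run the supposed algorithm for its allotted time, and accept $\varphi$ if it returns a correct classifier with at most $N^{1-\epsilon}$ internal nodes. This puts SAT in coRP, which implies NP=ZPP. The claim about depth follows, since a tree of depth $t$ has fewer than $2^t$ internal nodes. □

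*Proof of Theorems 1.2 and 1.3.* Apply Theorem 2.1 with an integer $\Delta'\ge\max(2,\Delta,2C+1)$. To generate an example, draw a pair and choose one of its points by a fair coin.

If $\varphi$ is satisfiable, the learner achieves accuracy $\frac12+n^{-C}$ with probability at least $2/3$. If not, every $(\Delta,n^C)$-hypothesis gives the same answer on $x^+$ and $x^-$, except with probability $n^{C-\Delta'}\le n^{-C-1}$. Its accuracy is then at most $\frac12+n^{-C-1}$. Testing the hypothesis on $n^{2C+1}$ fresh examples distinguishes the two cases. For fixed $\Delta$ and $C$ this gives NP $\subseteq$ BPP, and hence NP=RP [15].

For Theorem 1.3 take $\Delta'=\lfloor(\log\ell)^\alpha\rfloor$. Then $\log n\le(\Delta')^{O(1)}$, so $\Delta'\ge2(\log n)^c+1$ for a small constant $c$. The whole procedure takes quasi-polynomial time. □

## 3. Partitions of low degree.

We start from the PCP theorem with subconstant error, due to Raz and Safra [21] and strengthened by Dinur, Fischer, Kindler, Raz, and Safra [9].

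**THEOREM 3.1** ([9, 21]). *There are constants $k_0$ and $0<\gamma<1$, and a polynomial-time reduction, as follows. A formula $\varphi$ of length $\ell$ is mapped to $m\ge\ell$ constraints, each on at most $k_0$ variables, over an alphabet of size $Q$, where $2^{(\log m)^\gamma}\le Q\le m$. If $\varphi$ is satisfiable, so is the system of constraints. Otherwise no assignment satisfies more than a fraction $Q^{-\gamma}$ of them.*

Put $g=\lceil Q^{\gamma/(2k_0)}\rceil$. This number grows faster than every power of $\log m$.

We enlarge the system. Take an explicit expander on the constraints, with degree $Q^{O(1)}$ and nontrivial normalized eigenvalues at most $Q^{-\gamma/2}$ in absolute value. A random walk of $t$ steps stays in a given set of density at most $Q^{-\gamma/2}$ with probability at most $(2Q^{-\gamma/2})^t$ [11]. Choose $t=O(\log m/\log Q)$ to make this at most $1/m$.

For each walk $\omega$ add a variable $z_\omega$, whose letters are the assignments to the original variables in the constraints of $\omega$. For each such original variable, add the constraint that $z_\omega$ agrees with it. Satisfiability is unchanged. Let $L$ be the number of pairs consisting of a variable and one of its letters, so that $m\le L\le m^{O(1)}$.

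We work with real functions on the set of *all* assignments to the enlarged system. A *monomial* is the indicator of a partial assignment, and its *degree* is the number of variables assigned. Let $\mathcal P_d$ be the span of the monomials of degree at most $d$. There are at most $(L+1)^d$ of them. Let $\mathcal I_d$ be the span of those among them that assign all the variables of some constraint and violate it.

A *design of degree $R$* is a linear functional $H$ on $\mathcal P_R$ that vanishes on $\mathcal I_R$ and has $H(1)\ne0$. The notion comes from Nullstellensatz proofs [7]. Evaluation at a satisfying assignment is a design, but unsatisfiable systems can have designs too. If $p\in\mathcal P_j$ and $H(p)\neq0$, then $f\mapsto H(pf)$ is a design of degree $R-j$. We call this *conditioning on $p$*.

A *query of degree $d$* is a partition of the assignments into classes, possibly empty, whose indicators $y_a$ belong to $\mathcal P_d$. The indices $a$ are its *values*. A *Boolean* query has values $\pm1$, and we identify it with the function $y_1-y_{-1}$.

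A value $a$ is *$h$-reachable* from $H$ if $H(y_aq)\ne0$ for some $q\in\mathcal P_h$. By linearity $q$ can be taken to be a monomial. Since $\sum_ay_a=1$, some value always has $H(y_a)\ne0$. Conditioning on such a $y_a$ will be called *settling* the query.

Finally, a *$(d,h,w,\delta)$-probe* is a distribution on queries of degree $d$ such that, for every design of degree at least $d+h$, at least $w$ values are $h$-reachable with probability at least $1-\delta$.

The distributions below are defined for every $\varphi$. In proving that they are probes, *we assume that $\varphi$ is unsatisfiable*.

**LEMMA 3.2.** *The value of $z_\omega$, for a random walk $\omega$, is a $(1,k_0,g,1/m)$-probe. There is also a Boolean $(k_0,3k_0,2,2/m)$-probe.*

*Proof.* Fix a design $H$. The *list* of an original variable $z_v$ consists of the letters $a$ such that $H([z_v=a]\,q)\ne0$ for some monomial $q$ of degree less than $k_0$. Lists are nonempty.

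For any original constraint, write $1$ as the sum of the monomials that assign exactly its variables. One of them has nonzero value under $H$. That partial assignment satisfies the constraint, and its letters are in the lists.

Call an original constraint *narrow* if all its lists have fewer than $g$ letters. A random assignment from the lists satisfies a narrow constraint with probability at least $Q^{-\gamma/2}$. So at most a fraction $Q^{-\gamma/2}$ of the constraints are narrow. With probability at least $1-1/m$, the walk $\omega$ therefore meets a variable $z_v$ with at least $g$ letters in its list.

For each such letter $a$, with its monomial $q$, some $b$ satisfies $H([z_\omega=b][z_v=a]\,q)\ne0$. This $b$ must agree with $a$. Thus $g$ distinct values of $z_\omega$ are $k_0$-reachable.

For the Boolean probe use $\chi(z_\omega)$, where $\chi$ is a random function to $\{\pm1\}$. If $b$ is $k_0$-reachable, then $\chi(b)$ is $(k_0+1)$-reachable, by including $[z_\omega=b]$ in the multiplier. The error is at most $1/m+2^{1-g}\le2/m$. □

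**LEMMA 3.3.** *Let $1\le j\le a$. The tuple of $a$ independent queries from a Boolean $(d,h,2,\delta)$-probe is an $(ad,\,jh,\,2^j,\,3^a\delta^{a-j+1})$-probe.*

*Proof.* Let $e(a,j)$ be the supremum of the error over designs. Settling all the queries shows that $e(a,0)=0$, and trivially $e(a,a+1)\le1$.

If both values of the first query are $h$-reachable, condition on each of them together with its multiplier. It then suffices to reach $2^{j-1}$ values of the remaining queries from each of the two designs. Otherwise settle the first query, and try to reach $2^j$ values of the rest. The remaining queries are independent of these designs, so
$$e(a,j)\le2e(a-1,j-1)+\delta\,e(a-1,j).$$
The bound follows by induction. □

The dimension of our points will be exponential in the degree of the probe. We therefore need $\log(1/\delta)$ to grow faster than the degree, which repetition alone does not achieve. We use the function
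$$S(t_1,t_2,t_3,t_4)=\tfrac12(t_1t_3+t_1t_4+t_2t_3-t_2t_4).$$
On $\{\pm1\}^4$ it takes the values $\pm1$, and it remains nonconstant when any two arguments are fixed. Indeed, either a quadratic term survives, or what remains is plus or minus one free variable.

This is Ambainis's function [3]. Iterating functions of unexpectedly low degree is an idea of Nisan and Wigderson [18], and the resistance of the iterates of $S$ to restrictions was studied in [19]. We also select each argument by an address, as in [20].

**LEMMA 3.4.** *There is a constant $c_1\ge2$ such that a Boolean $(d,3d,2,\delta)$-probe with $\delta\le1/3$ yields a Boolean $(44d,132d,2,(c_1\delta)^{48})$-probe.*

*Proof.* Lemma 3.3 with $a=21$ and $j=6$ gives a $(21d,18d,64,\delta_1)$-probe, where $\delta_1=3^{21}\delta^{16}$. Draw four *address queries* $(y^i_a)_a$ from it, for $1\le i\le4$. For each $i$ and each address $a$, draw a *target* $t_{i,a}$ from the given Boolean probe. All draws are independent. The new query is
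$$f=S(f_1,f_2,f_3,f_4),\qquad f_i=\sum_ay^i_a\,t_{i,a}.$$
It has degree at most $44d$.

Fix a design $H$. Process the four address queries in order, keeping a collection of designs that initially contains only $H$. If the current query has 64 values that are $18d$-reachable from each design in the collection, *branch*: replace each design by its 64 conditionings on these values and their multipliers. The values may depend on the design. Otherwise settle the query in each design. After two branchings, settle all remaining address queries.

Before the second branching there are at most 64 designs. Given the past, an attempt to branch thus fails with probability at most $64\delta_1$. Fewer than two branchings means at least three failures, which has probability at most $4(64\delta_1)^3$.

Suppose that we branched at queries $i<j$. There are 64 addresses $a$ for query $i$, each followed by 64 addresses $b$ for query $j$. Greedily select 64 of the resulting designs so that their $a$'s are distinct and their $b$'s are distinct. In each, settle the addressed targets of the other two queries. So far no target $t_{i,a}$ or $t_{j,b}$ has been examined.

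Consider one selected design, with addresses $a,b$. Except with probability $3\delta$, both values of $t_{i,a}$ are $3d$-reachable, and after conditioning on either, both values of $t_{j,b}$ are $3d$-reachable. The 64 trials use different targets, so all fail with probability at most $(3\delta)^{64}$.

A successful trial realizes all four values of $(f_i,f_j)$ with the other two arguments of $S$ fixed. It therefore realizes both values of $f$. For each value we obtain a product $p$ with $H(p)\ne0$, supported on assignments where $f$ has that value. The factors of $p$ are four address indicators, four target indicators, two address multipliers, and two target multipliers. Its degree is at most
$$84d+4d+36d+6d=130d.$$
Thus both values of $f$ are $132d$-reachable. Every design used above has degree at least $176d-130d$, which suffices for both probes. The total error is at most $4(64\delta_1)^3+(3\delta)^{64}\le(c_1\delta)^{48}$. □

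**LEMMA 3.5.** *For every integer $K\ge2$ there are an integer $d\le K^{O(1)}$ and a $(d,d,g,L^{-Kd})$-probe whose queries have at most $L^d$ values. A query can be drawn, and its indicators expanded in monomials, in time $L^{O(d)}$.*

*Proof.* Apply Lemma 3.4 $t$ times to the Boolean probe of Lemma 3.2. The degree becomes $d_t=44^tk_0$. The errors satisfy $c_1^2\delta_{t+1}\le(c_1^2\delta_t)^{48}$, so $\delta_t\le m^{-48^t/2}$.

Use $6t$ independent queries of this kind as an address $a$. For each address draw an independent walk $\omega_a$, and take the query whose value is $(a,z_{\omega_a})$.

By Lemma 3.3, all $64^t$ addresses are $18td_t$-reachable, except with probability $3^{6t}\delta_t$. Condition on each address together with its multiplier. By Lemma 3.2, at least one of the resulting designs reaches $g$ values of its variable $z_{\omega_a}$, except with probability $m^{-64^t}$. We obtain a $(d,d,g,m^{-48^t/4})$-probe with $d=19td_t$.

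Since $L\le m^{O(1)}$ and $48^t/d$ grows exponentially in $t$, some $t=O(\log K)$ gives the required error. There are at most $64^tL\le L^d$ values. The indicators are obtained from $2^{O(t)}$ basic queries by sums and products of degree at most $d$, which gives the time bound. □

## 4. Single polynomial decisions.

We now prove Theorem 2.1, with $\alpha=\gamma/2$. We first extend the three values of the introduction to degree $\Delta$.

A *type* is a pair $\theta=(i,j)$ of coprime nonnegative integers with $1\le i+j\le\Delta$. There are at most $\Delta^2$ types. Writing $r=i/(i+j)$, define
$$s_1(\theta)=(-1)^j,\qquad s_2(\theta)=(-1)^i,$$
$$w_1(\theta)=\lfloor2\Delta^4(1-(1-r)^2)\rfloor,\qquad w_2(\theta)=\lfloor2\Delta^4(1-r^2)\rfloor.$$

**LEMMA 4.1.** *The signs $s_1(\theta)$ and $s_2(\theta)$ are not both positive. If $(a,b)$ is a positive integer multiple of $\theta$, then $s_1(\theta)^as_2(\theta)^b=1$, and every other type $\theta'$ satisfies*
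$$aw_1(\theta)+bw_2(\theta)\ge aw_1(\theta')+bw_2(\theta')+1.$$

*Proof.* The numbers $i$ and $j$ are not both even, while $ja+ib$ is even. For the last claim, let $r'$ be the ratio belonging to $\theta'$. Then $|r-r'|\ge\Delta^{-2}$, and
$$r(1-(1-r')^2)+(1-r)(1-r'^2)=1-r(1-r)-(r-r')^2.$$
Before rounding, the two weighted sums therefore differ by at least $2(a+b)$. Rounding costs less than $a+b$. □

Take the probe of Lemma 3.5 with $K=60\Delta^7$. By adding empty classes, give all its queries a common set $\Sigma$ of $L^d$ values. Put
$$A=2\Delta^2d+1,\qquad E=2\Delta^4A+1,\qquad D=E+4\Delta d,\qquad n=2(L+1)^D.$$
Then $D\le5\Delta^6d$ and $n\le L^{2D}$, so the error of the probe is at most $n^{-6\Delta}$.

We impose the constraints by passing to a quotient space, a form of the folding used in [13]. By Gaussian elimination, compute a linear map
$$\pi:\mathcal P_D\to\mathbb R^{n/2}\quad\text{with kernel}\quad\mathcal P_D\cap\mathcal I_{D+2d},$$
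scaled so that monomials go to integer vectors. For the analysis, extend $\pi$ linearly to $\mathcal P_{D+2d}$ so that it vanishes on $\mathcal I_{D+2d}$. Let $\pi_1(p)=(\pi(p),0)$ and $\pi_2(p)=(0,\pi(p))$, which are vectors in $\mathbb R^n$.

Let $\mathcal V$ be the finite set of vectors $\pi_c(p)$, where $c\in\{1,2\}$ and $p\in\mathcal P_D$ takes only the values $0$ and $1$. These are integer vectors of bit length $n^{O(1)}$. To see this, distinguish one letter of each variable. The monomials of degree at most $D$ that avoid these letters form a basis of $\mathcal P_D$. In this basis each coefficient of $p$ is a signed sum of at most $2^D$ values of $p$.

By Cramer's rule we can now choose an integer $\kappa\ge1$ of $n^{O(\Delta)}$ bits with the following property. Consider the tensors $v_1\otimes\cdots\otimes v_r$ with $v_l\in\mathcal V$, for a given $r\le\Delta$. If one of them lies in the span of some others, then it is a combination of those others whose coefficients have absolute values summing to at most $\kappa$. Finally, put
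$$M=2^{2n^\Delta},\qquad\mu=(\Delta+1)(M+1)^\Delta,\qquad\lambda=5\Delta n^{2\Delta}M^\Delta\kappa\,\mu^{n^2}.$$

The pair of points is drawn in three steps.

*Step 1.* Draw $2\Delta$ independent queries $(y^i_a)_{a\in\Sigma}$ from the probe. A *block* is a tuple $\sigma\in\Sigma^{2\Delta}$. Its indicator is $y_\sigma=\prod_iy^i_{\sigma_i}$.

*Step 2.* Give each block an independent, uniformly random type $\theta(\sigma)$. Define *directions* $u$, each with a vector, a weight, and a sign, by the following table. Here $c\in\{1,2\}$ and $q$ is a monomial.

| direction $u$ | range of $q$ | vector $v_u$ | weight $\mathrm{wt}(u)$ | sign $s_u$ |
|---|---|---|---|---|
| block direction $(c,\sigma,q)$ | $\deg q\le E+2\Delta d$ | $\pi_c(y_\sigma q)$ | $Aw_c(\theta(\sigma))-\deg q$ | $s_c(\theta(\sigma))$ |
| background direction $(c,q)$ | $\deg q\le D$ | $\pi_c(q)$ | $-1$ | $+1$ |

There are at most $n^2$ directions, and their vectors belong to $\mathcal V$.

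*Step 3.* Draw independent uniform numbers $\xi_u\in\{1,\dots,M\}$, and output
$$x^+=\sum_u\xi_u\lambda^{D+\mathrm{wt}(u)}v_u,\qquad x^-=\sum_us_u\,\xi_u\lambda^{D+\mathrm{wt}(u)}v_u.$$

These are integer points, computed in time $n^{O(\Delta)}$. The uniform choices can be simulated by coins with total statistical error $2^{-n^\Delta}$, without creating new outcomes.

**LEMMA 4.2.** *Property* (a) *of Theorem 2.1 holds.*

*Proof.* Evaluation at a satisfying assignment $z$ vanishes on the kernel of $\pi$. So there is a linear form $T$ with $T(\pi(p))=p(z)$ for all $p\in\mathcal P_D$. Let $T_c$ apply $\lambda^{-D}T$ to the $c$th half of a point.

Only the block $\sigma$ that contains $z$ contributes to $T_c$. At $x^+$ its terms are nonnegative, and the term with $q=1$ is at least $1$. At $x^-$ all its terms are multiplied by $s_c(\theta(\sigma))$. The background contributes at most $nM/\lambda<1$ in absolute value. Now apply Lemma 4.1. □

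From here on $\varphi$ is unsatisfiable. For a tuple $\mathbf u=(u_1,\dots,u_r)$ of directions, let $\mathrm{wt}(\mathbf u)$ be the sum of the weights. For an $r$-linear form $F$, write $F(\mathbf u)=F(v_{u_1},\dots,v_{u_r})$.

For each block $\sigma$ occurring in $\mathbf u$, let $a_\sigma$ and $b_\sigma$ count its occurrences with $c=1$ and $c=2$, respectively. Call $\mathbf u$ *aligned* if every such pair $(a_\sigma,b_\sigma)$ is a multiple of $\theta(\sigma)$. By Lemma 4.1, the signs of an aligned tuple multiply to $+1$. The next lemma says that every other tuple can be traded for a heavier one.

**LEMMA 4.3.** *Fix an $r$-linear form $F$ on $\mathbb R^n$, where $1\le r\le\Delta$. With probability at least $1-n^{-3\Delta}$ over Steps 1 and 2, the following holds. For every unaligned tuple $\mathbf u$ with $F(\mathbf u)\ne0$, there is an $r$-tuple $\mathbf u'$ with $F(\mathbf u')\ne0$ and $\mathrm{wt}(\mathbf u')\ge\mathrm{wt}(\mathbf u)+1$.*

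*Proof.* We establish two likely events, and then make the trade.

*The first event.* A *partial block* $\rho$ gives values to some of the queries, possibly none. Let $y_\rho$ be the product of the corresponding $|\rho|$ indicators. A *partial direction* is a triple $(c,\rho,q)$, where $q$ is a monomial and $|\rho|d+\deg q\le D$. Its vector is $\pi_c(y_\rho q)$. There are at most $n^2$ partial directions, and the background directions are those with empty $\rho$.

Fix a query index $i$, a position $l\le r$, and an $r$-tuple of partial directions none of which involves query $i$. Suppose that $F$ is nonzero on this tuple. Replace its $l$th vector $\pi_c(y_\rho q)$ by $\pi_c(y_\rho qp)$, and view the value of $F$ as a function of $p\in\mathcal P_{2d}$. This function is a design of degree $2d$, and it is independent of query $i$. So, except with probability $n^{-6\Delta}$, at least $g$ values of query $i$ are $d$-reachable from it.

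The first event is that this holds for all choices of $i$, $l$, and the tuple. It fails with probability at most $2\Delta^2n^{2\Delta}n^{-6\Delta}\le\frac12n^{-3\Delta}$. Fix queries for which it holds.

*The second event.* A *seed* consists of three things:

- a set $J$ of $\Delta$ query indices;
- an $r$-tuple of partial directions on which $F$ is nonzero, in which each position is either a background direction or is *active*, meaning that its partial block has domain $J$ and its monomial has degree at most $E+\Delta d$;
- a *requested type* for each distinct partial block in the active positions.

There are at most $4^\Delta n^{2\Delta}\Delta^{2\Delta}\le n^{3\Delta}$ seeds.

For each seed we build $\lfloor g/\Delta\rfloor$ *completions*, one after another and without looking at the types. Let $i_1,\dots,i_\Delta$ be the indices outside $J$. To build one completion, start from the tuple of the seed, and do the following for $l=1,\dots,\Delta$.

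1. If position $l$ exists and is active, multiply its function by $y^{i_l}_aq'$, where $q'$ is a monomial of degree at most $d$. Choose $a$ and $q'$ so that $F$ stays nonzero, and so that no block of an earlier completion has value $a$ at index $i_l$. The first event offers $g$ values of $a$, and fewer than $g$ are forbidden.
2. In each other active position in turn, insert the factor $1=\sum_ay^{i_l}_a$, and keep one term for which $F$ is nonzero.

The result is a tuple of directions on which $F$ is nonzero. The degree of each monomial has grown by at most $d$. Different completions of the seed have no block in common, because the block in position $l$ differs at index $i_l$ from all blocks of earlier completions.

Call a completion *successful* if each of its blocks receives the type requested for its restriction to $J$. This has probability at least $\Delta^{-2\Delta}$, independently for the different completions. Since $\Delta\le(\log m)^{\gamma/2}$ and $\log g=\Omega((\log m)^\gamma)$, the probability that none is successful is at most
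$$\exp\bigl(-\lfloor g/\Delta\rfloor\Delta^{-2\Delta}\bigr)\le\exp(-\sqrt g).$$

The second event is that every seed has a successful completion. As $\Delta\log n$ is polylogarithmic in $m$, it fails with probability at most $n^{3\Delta}\exp(-\sqrt g)\le\frac12n^{-3\Delta}$.

*The trade.* Assume both events, and let $\mathbf u$ be unaligned with $F(\mathbf u)\neq0$.

Suppose first that $\mathbf u$ contains a block direction $(c,\sigma,q)$ with $\deg q>E$. Its weight is at most $-2$. Expand $y_\sigma q$ in monomials of degree at most $D$. By linearity, some background direction can replace it while keeping $F$ nonzero. This raises the weight.

Otherwise, choose a set $J$ of $\Delta$ indices on which the distinct blocks of $\mathbf u$ remain distinct. This is possible because there are at most $\Delta$ such blocks. In each block direction, expand $\prod_{i\notin J}y^i_{\sigma_i}$ in monomials of degree at most $\Delta d$, and keep a term for which $F$ is nonzero. For the restriction of $\sigma$ to $J$, request the type of which $(a_\sigma,b_\sigma)$ is a multiple.

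This defines a seed. Let $\mathbf u'$ be a successful completion of it. Every position that belonged to $\sigma$ now lies in a block of the type requested for $\sigma$. At least one $\sigma$ had a different type before. By Lemma 4.1, the sum of the terms $Aw_c$ has therefore grown by at least $A$. The degree of each of the at most $\Delta$ monomials has grown by at most $(\Delta+1)d\le2\Delta d$. Hence
$$\mathrm{wt}(\mathbf u')-\mathrm{wt}(\mathbf u)\ge A-2\Delta^2d=1.\qquad\square$$

Lemma 4.3 distinguishes only between zero and nonzero values, whereas a polynomial may have coefficients of any magnitude. The next lemma closes this gap.

**LEMMA 4.4.** *Fix $F$ as in Lemma 4.3. With probability at least $1-2n^{-2\Delta}$ over Steps 1 and 2, every unaligned tuple $\mathbf u$ satisfies*
$$\lambda^{\mathrm{wt}(\mathbf u)}|F(\mathbf u)|\le\frac{2\kappa}{\lambda}\,\max_{\mathbf u'}\lambda^{\mathrm{wt}(\mathbf u')}|F(\mathbf u')|,$$
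*where $\mathbf u'$ ranges over all $r$-tuples of directions.*

*Proof.* Regard $F$ as a linear functional on tensors, and let $\mathcal X$ be the finite set of tensor products of $r$ vectors from $\mathcal V$. For $t>0$, let $U_t$ be the span of those members of $\mathcal X$ on which $|F|\le t$. These spaces form a chain, so there are at most $n^\Delta+1$ distinct ones.

For each space $U$ in the chain, choose a functional $F_U$ that vanishes on $U$ and on no member of $\mathcal X\setminus U$. A generic functional vanishing on $U$ will do. These choices do not depend on Steps 1 and 2. With the stated probability, the conclusion of Lemma 4.3 holds for every $F_U$.

Let $\mathbf u$ be unaligned with $F(\mathbf u)\ne0$, and put $t=|F(\mathbf u)|/(2\kappa)$. By the choice of $\kappa$, the tensor of $\mathbf u$ lies outside $U_t$, so $F_{U_t}(\mathbf u)\ne0$. Lemma 4.3 gives a tuple $\mathbf u'$, heavier by at least one, whose tensor also lies outside $U_t$. Then $|F(\mathbf u')|>t$, which proves the inequality. □

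We also need to know that the dominant terms rarely cancel.

**LEMMA 4.5.** *Let $G$ be a polynomial of degree at most $\Delta$ in $k$ variables, with a coefficient of absolute value at least $\Gamma>0$. For uniform $\xi\in\{1,\dots,M\}^k$,*
$$\Pr[\,|G(\xi)|<\Gamma\mu^{-k}\,]\le k\Delta/M.$$

*Proof.* Let $k=1$. If $|G|<\Gamma/\mu$ at $\Delta+1$ points of $\{1,\dots,M\}$, then Lagrange interpolation makes every coefficient smaller than $(\Delta+1)(M+1)^\Delta\,\Gamma/\mu=\Gamma$ in absolute value. So there are at most $\Delta$ such points.

In general, substitute the variables one at a time. By the univariate case, each substitution shrinks the largest coefficient by a factor of at most $\mu$, except with probability $\Delta/M$. □

*Proof of Theorem 2.1.* It remains to prove (b). Write $P(x)=P(0)+\sum_{r=1}^\Delta F_r(x,\dots,x)$, where $F_r$ is a symmetric $r$-linear form. Then
$$P(x^+)=P(0)+\sum_{r=1}^\Delta\ \sum_{\mathbf u=(u_1,\dots,u_r)}C_{\mathbf u}\,\xi_{u_1}\cdots\xi_{u_r},\qquad C_{\mathbf u}=\lambda^{rD+\mathrm{wt}(\mathbf u)}F_r(\mathbf u).$$
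The expansion of $P(x^-)$ is the same, except that terms of unaligned tuples may change sign.

Except with probability $2\Delta n^{-2\Delta}$, the conclusion of Lemma 4.4 holds for all of $F_1,\dots,F_\Delta$. Fix such an outcome of Steps 1 and 2, and let $\Gamma=\max|C_{\mathbf u}|$.

If $\Gamma=0$, then $P(x^+)=P(x^-)$ and nothing is split. Otherwise every unaligned tuple has $|C_{\mathbf u}|\le2\kappa\Gamma/\lambda$. There are at most $\Delta n^{2\Delta}$ tuples, so
$$|P(x^+)-P(x^-)|\le\frac{4\Delta n^{2\Delta}M^\Delta\kappa}{\lambda}\,\Gamma<\Gamma\mu^{-n^2}.$$

Tuples that give the same monomial in the $\xi_u$ are permutations of one another, and so have equal $C_{\mathbf u}$. Hence, for every $\tau$, the polynomial $P(x^+)-\tau$ in the variables $\xi_u$ has a coefficient of absolute value at least $\Gamma$. By Lemma 4.5,
$$|P(x^+)-\tau|\ge\Gamma\mu^{-n^2}\quad\text{for all }\tau\in Z,$$
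except with probability $|Z|\Delta n^2/M\le\Delta n^22^{-n^\Delta}$. When this holds, no $P-\tau$ splits the pair.

Including the error in simulating the uniform choices, the total probability of failure is at most
$$2\Delta n^{-2\Delta}+(\Delta n^2+1)2^{-n^\Delta}\le n^{-\Delta}.\qquad\square$$
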